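# Risk Exchange in Restorative Control Without Stopping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Myers studied two candidate models of a scalar system in which the drive needed for recovery causes irreversible damage, and damage produces a bounded drag on the output. Suppose that recovery requires more exposure than the two tolerances together allow, and that the controller sees only finitely many output samples with independent Gaussian noise. His risk-exchange theorem then bounds the probability of safe restoration under one candidate by the failure probability under the other, plus a sensing term. We give a shorter, self-contained proof. Capping the drag at its value at failure changes neither probability and keeps the two outputs close over the whole horizon. The parallelogram law and the Cauchy–Schwarz inequality then give the theorem, with no stopped observation record, Kullback–Leibler chain rule or Pinsker inequality. The same argument gives a smaller sensing term that is always below one.

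## I. Introduction

A restorative intervention must move a system into a desired basin of attraction and then end. Stopping therapy in chronic myeloid leukemia has been modeled in this way [2]. Myers [1] asked what such an intervention can achieve when it also causes damage and the controller does not know which allocation of the drive is harmless.

His model has two candidates with damage tolerances $\Theta_1,\Theta_2$. Leaving the degraded basin requires exposure at least $J_{\rm int}$. Under candidate $i$, let $\alpha_i$ be the probability of failure by time $T$, and let $1-\beta_i$ be the probability of safe restoration. The risk-exchange theorem [1, Thm. 3] concerns feedback from $N$ output samples with independent Gaussian noise of variance $\sigma^2$. It states that if $J_{\rm int}>\Theta_1+\Theta_2$, then

$$
\beta_i+\alpha_{3-i}\ \ge\ 1-\frac{D_0(T)\sqrt N}{2\sigma},\qquad i\in\{1,2\}. \tag{1}
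$$

Here $D_0(T)$, defined in (6), bounds the separation of the two outputs under a common input until either candidate fails.

That last restriction shapes the original proof. It censors the observations at the first of the two failure times and identifies the conditional laws of the censored samples. It then applies the Kullback–Leibler (KL) chain rule and Pinsker's inequality. Finally, it checks that the censored record determines which candidate fails first, including ties. We replace these steps as follows, under the assumptions of Section II, which are implied by those of [1].

- Behavior after failure affects neither $\alpha_i$ nor $\beta_i$, so we continue each candidate with its drag capped. The separation bound then holds at all times (Lemma 2). Nothing is censored, and the order of the failures plays no role.
- The geometric mean of the two observation densities dominates an explicit multiple of a third probability density. One integration and one use of Cauchy–Schwarz give (1), with a smaller sensing term (Theorem 2).
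- A weighted geometric mean also recovers the binary KL boundary and the zero-risk obstruction of [1] (Corollary 1).

*Related work.* The model and the results reproved here are due to Myers [1], whose proof of (1) is the only earlier one we know. Section III keeps his exposure argument and drops its continuity analysis. His stopped record parallels Saligrama's analysis of the information available before commitment [3], which treats more general systems.

Our tools are classical. Changing a process only after a designated bad event is a standard device, familiar from localization and from identical-until-bad arguments in cryptography [4]. Testing bounds based on the geometric mean of two densities appear in Kailath [5] and Le Cam [6]. Divergence bounds for adaptively chosen Gaussian observations are standard in differential privacy [7], where sharp comparisons are also known [8], [9]. Our contribution is to use the cap to reduce (1) to a direct calculation with two Gaussian densities. No result from these works is assumed in the proofs.

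## II. Problem formulation

An input is a measurable function $u=(v,p)$ with drive $v\in[0,v_{\max}]$ and allocation $p\in[0,1]$. We write $p_1:=p$ and $p_2:=1-p$.

**Assumption 1 (Candidate models).** Candidate $\mathcal M_i$, $i\in\{1,2\}$, starts from $y(0)=x_d$, $w_i(0)=0$ and obeys

$$
\dot y=f(y)+v-c_ih_i(w_i),\qquad \dot w_i=p_i\,\varphi(v) \tag{2}
$$

until its damage $w_i$ reaches the tolerance $\Theta_i>0$. The rate $\varphi$ is continuous and nonnegative, and $c_i>0$. On $[0,\Theta_i]$, the map $h_i$ is continuous with $0\le h_i\le\varepsilon_h$. Set $\rho_i:=c_i\varepsilon_h$, $\rho:=\rho_1+\rho_2$ and $\bar\rho:=\max_i\rho_i$.

**Assumption 2 (Output dynamics).** The drift $f:\mathbb R\to\mathbb R$ is $C^1$, and there are points $y^-<x_d<s<y^+$ with the following properties.

1. *Barrier.* On $[x_d,s]$ we have $f\le0$, and $u_a:=\max_{[x_d,s]}(-f)<v_{\max}$.
2. *Confinement.* We have $f\ge\bar\rho$ on $(-\infty,y^-]$ and $f\le-v_{\max}$ on $[y^+,\infty)$.
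3. *Growth rate.* On $\mathcal Y:=[y^-,y^+]$, the constant $\nu_f:=\max_{\mathcal Y}f'$ is positive.

In [1], $x_d$ is the degraded equilibrium and $s$ is the basin boundary. The further conditions imposed there, such as analyticity and hyperbolicity, are not needed here.

Damage is a function of the input alone. For any input and any time $t$, we therefore put $w_i(t):=\int_0^tp_i\varphi(v)\,dr$ for both values of $i$, whether or not failure has occurred.

**Definition 1 (Failure and safe restoration).** The failure time of $\mathcal M_i$ is $\tau_i:=\inf\{t:w_i(t)\ge\Theta_i\}$. Thus $\mathcal M_i$ *fails by $T$* exactly when $w_i(T)\ge\Theta_i$. Fix a margin $a>0$. An input *safely restores* $\mathcal M_i$ on $[0,T]$ if $\tau_i>T$ and there is $T_w\le T$ such that $y(T_w)\ge s+a$ and $v=0$ almost everywhere after $T_w$.

## III. Exposure and safe restoration

Following [1], define

$$
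q(y):=\inf_{-f(y)<v\le v_{\max}}\frac{\varphi(v)}{f(y)+v}\quad(x_d\le y\le s),\qquad
J_{\rm int}:=\int_{x_d}^sq(y)\,dy. \tag{3}
$$

Set $q=0$ outside $[x_d,s]$. Taking $v=v_{\max}$ shows that $0\le q\le\varphi(v_{\max})/(v_{\max}-u_a)$. The function $q$ is Borel, because the infimum can be restricted to $v\in\mathbb Q\cup\{v_{\max}\}$.

**Lemma 1 (Crossing exposure).** *Let $y$ be absolutely continuous, with $y(0)=x_d$, $y(T_w)\ge s$ and $\dot y\le f(y)+v$ almost everywhere on $[0,T_w]$. Then $\int_0^{T_w}\varphi(v)\,dt\ge J_{\rm int}$.*

*Proof.* We change variables in (3). The inequality $q(y)(f(y)+v)\le\varphi(v)$ always holds, since its left side is either nonpositive or controlled by the definition of $q$. As $q\ge0$,

$$
J_{\rm int}=\int_{y(0)}^{y(T_w)}q(z)\,dz=\int_0^{T_w}q(y)\,\dot y\,dt\le\int_0^{T_w}\varphi(v)\,dt. \tag{4}
$$

For a continuous integrand, the second equality is the chain rule. Each of its sides is an integral against a finite signed measure on $\mathbb R$, so it also holds for bounded Borel integrands. ∎

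**Theorem 1 (Restoration forces the alternative to fail).** *If $J_{\rm int}>\Theta_1+\Theta_2$, then every input that safely restores $\mathcal M_i$ on $[0,T]$ makes $\mathcal M_{3-i}$ fail by $T$.*

*Proof.* The drag is nonnegative before failure, so Lemma 1 gives $w_1(T)+w_2(T)=\int_0^T\varphi(v)\,dt>\Theta_1+\Theta_2$. Since $w_i(T)<\Theta_i$, we have $w_{3-i}(T)>\Theta_{3-i}$. ∎

This is the open-loop obstruction [1, Thm. 1]. It holds for every input, including each input realized by a feedback policy.

## IV. Capped outputs and noisy feedback

Given an input, define the *capped output* of candidate $i$ by $y_i(0)=x_d$ and

$$
\dot y_i=f(y_i)+v-\kappa_i(t),\qquad \kappa_i(t):=c_ih_i\big(\min\{w_i(t),\Theta_i\}\big)\in[0,\bar\rho]. \tag{5}
$$

It equals the output of $\mathcal M_i$ up to time $\tau_i$. We write $D_0$ for the separation bound of [1] and $D$ for ours:

$$
D(t):=\bar\rho\,\frac{e^{\nu_ft}-1}{\nu_f}\ \le\ D_0(t):=\rho\,\frac{e^{\nu_ft}-1}{\nu_f}. \tag{6}
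$$

**Lemma 2 (Separation at all times).** *For every input, both capped outputs exist on $[0,T]$ and satisfy $|y_1(t)-y_2(t)|\le D(t)$ there.*

*Proof.* We solve a linear equation for the difference. The right side of (5) is nonnegative for $y_i\le y^-$ and nonpositive for $y_i\ge y^+$. Both solutions therefore stay in $\mathcal Y$ and exist on $[0,T]$. The difference $\Delta:=y_1-y_2$ satisfies $\dot\Delta=b\Delta+\kappa_2-\kappa_1$, where $b:=\int_0^1f'(y_2+\theta\Delta)\,d\theta\le\nu_f$. Since $\Delta(0)=0$ and $|\kappa_2-\kappa_1|\le\bar\rho$,

$$
|\Delta(t)|=\left|\int_0^te^{\int_r^tb}\,(\kappa_2-\kappa_1)(r)\,dr\right|\le\bar\rho\int_0^te^{\nu_f(t-r)}\,dr=D(t).\qquad∎
$$

*Observation protocol.* As in [1], the controller receives samples $m_k=y(t_k)+\sigma\xi_k$ at fixed times $0<t_1<\dots<t_N\le T$, where $\sigma>0$ and the $\xi_k$ are independent standard Gaussians. It also has a random seed $U$, independent of the noise and with the same law under both candidates. With $t_0:=0$ and $t_{N+1}:=T$, its input on $[t_k,t_{k+1})$ is a jointly measurable function of $(t,U,m_1,\dots,m_k)$. It receives no other information, and in particular no failure signal.

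Every *record* $(U,m)$ with $m\in\mathbb R^N$ thus determines one input, and hence both damages and both capped outputs. These depend measurably on the record, by Fubini's theorem and Picard iteration.

**Theorem 2 (Risk exchange).** *Let Assumptions 1 and 2 hold, with $J_{\rm int}>\Theta_1+\Theta_2$, and fix a policy obeying the protocol. Under $\mathcal M_i$, let $\alpha_i$ be its probability of failure by $T$ and $1-\beta_i$ its probability of safe restoration on $[0,T]$. With $\eta:=D(T)\sqrt N/\sigma$,*

$$
\beta_i+\alpha_{3-i}\ \ge\ 1-\sqrt{1-e^{-\eta^2/4}}\ \ge\ 1-\frac{D_0(T)\sqrt N}{2\sigma},\qquad i\in\{1,2\}. \tag{7}
$$

*Proof.* We pass to the capped candidates and compare their densities with a midpoint density. By symmetry, take $i=1$.

First, run the policy on the capped version of candidate $j$. For each seed and noise sequence, induction over the sampling intervals shows that this loop agrees with the original one up to $\min\{\tau_j,T\}$. So either both loops fail by $T$, or they coincide on $[0,T]$. Capping therefore preserves $\alpha_j$ and $\beta_j$. Let $P_j$ be the law of the record in the capped loop, and let $F$ be the set of records for which $w_2(T)\ge\Theta_2$. Definition 1 and Theorem 1 give

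$$
P_2(F)=\alpha_2,\qquad P_1(F)\ge1-\beta_1. \tag{8}
$$

Second, call a vector $g=(g_1,\dots,g_N)$ *causal* if each $g_k$ is a measurable function of $(U,m_1,\dots,m_{k-1})$. For such $g$, put

$$
L_g:=(2\pi\sigma^2)^{-N/2}\exp\!\big(-\|m-g\|^2/(2\sigma^2)\big).
$$

Integrals below are taken against the law of $U$ times Lebesgue measure on $\mathbb R^N$. Integrating out $m_N,\dots,m_1$ in that order shows that $\int L_g=1$.

The vector $g^j:=(y_j(t_1),\dots,y_j(t_N))$ is causal. Under $P_j$, the sample $m_k$ has conditional law $\mathcal N(g^j_k,\sigma^2)$ given the seed and earlier samples, so $P_j$ has density $L_j:=L_{g^j}$. The midpoint $\bar g:=(g^1+g^2)/2$ is causal too. On each record, $g^1$ and $g^2$ come from the same input, so Lemma 2 gives $\|g^1-g^2\|\le\sigma\eta$. By the parallelogram law,

$$
\sqrt{L_1L_2}=\exp\!\Big(-\frac{\|g^1-g^2\|^2}{8\sigma^2}\Big)L_{\bar g}\ \ge\ e^{-\eta^2/8}L_{\bar g}. \tag{9}
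$$

Finally, integrating (9) gives $A:=\int\sqrt{L_1L_2}\ge e^{-\eta^2/8}$. Since $\int(\sqrt{L_1}\pm\sqrt{L_2})^2=2\pm2A$, (8) and Cauchy–Schwarz yield

$$
\begin{aligned}
1-\beta_1-\alpha_2&\le\int\big(\mathbf 1_F-\tfrac12\big)(L_1-L_2)\\
&\le\tfrac12\int\big|\sqrt{L_1}-\sqrt{L_2}\big|\,\big(\sqrt{L_1}+\sqrt{L_2}\big)\\
&\le\sqrt{1-A^2}\ \le\ \sqrt{1-e^{-\eta^2/4}}.
\end{aligned}
$$

This is the first inequality in (7). The second follows from $1-e^{-x}\le x$ and $D\le D_0$. ∎

This completes the proof of (1). Moving the midpoint toward $g^1$ gives the two companion results [1, Cor. 1 and Rem. 2]. Write $d(r\|\alpha):=r\log\frac r\alpha+(1-r)\log\frac{1-r}{1-\alpha}$.

**Corollary 1 (Binary boundary and zero risk).** *Under the hypotheses of Theorem 2, $\alpha_{3-i}=0$ implies $\beta_i=1$. Moreover, if $1-\beta_i>\alpha_{3-i}$, then*

$$
d(1-\beta_i\,\|\,\alpha_{3-i})\le\frac{\eta^2}2\le\frac{ND_0(T)^2}{2\sigma^2}. \tag{10}
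$$

*Proof.* We repeat (9) with unequal weights. Take $i=1$, and put $r:=P_1(F)$ and $\alpha:=\alpha_2$. The densities $L_1,L_2$ are positive, so $P_1$ and $P_2$ have the same null sets. By (8), this proves the first claim. It also shows that $0<\alpha<1-\beta_1\le r<1$ under the hypothesis of the second.

For $0<\theta<1$, completing the square gives

$$
L_1^\theta L_2^{1-\theta}\ge e^{-\theta(1-\theta)\eta^2/2}\,L_{\theta g^1+(1-\theta)g^2}.
$$

Integrate, and apply Hölder's inequality on $F$ and on its complement, to obtain

$$
r^\theta\alpha^{1-\theta}+(1-r)^\theta(1-\alpha)^{1-\theta}\ge e^{-\theta(1-\theta)\eta^2/2}.
$$

Both sides equal one at $\theta=1$, so the derivative of the left side there is at most that of the right side. This reads $d(r\|\alpha)\le\eta^2/2$. Since $d(\cdot\|\alpha)$ increases on $[\alpha,1]$, (10) follows. ∎

## V. The bistable instance

The example in [1] has $f(y)=-y(y-1)(y-3)$, $\nu_f=7/3$, $\rho_1=\rho_2=10^{-6}$ and $\Theta_1+\Theta_2=0.1$. For the damage rate chosen there, the reported crossing exposure is $J_{\rm int}\approx0.5039$. With $T=2$ and $N=100$, we have $D_0(T)\approx9.03\times10^{-5}$ and $D(T)=D_0(T)/2$. The two lower bounds on $\beta_1+\alpha_2$, rounded to three decimals, are as follows.

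| $\sigma$ | Bound (1) | First bound in (7) |
|---|---|---|
| $10^{-2}$ | 0.955 | 0.977 |
| $10^{-3}$ | 0.549 | 0.777 |
| $4\times10^{-4}$ | −0.129 | 0.478 |

Most of this gain comes from replacing $\rho$ by $\bar\rho$. That replacement uses only the common sign of the two drags and could also be made in the original proof.

## VI. Discussion

The proof rests on two facts about a single input. Safely restoring one candidate makes the other fail, and the capped outputs stay close. Feedback enters only through the normalization $\int L_g=1$, which holds for every causal mean, including the midpoint.

The cap is available because the probabilities of interest ignore everything after failure, and because the drag bound can be maintained beyond that time. We do not claim that it replaces stopping in the general setting of [3].

We also do not claim that (7) is attained. After capping, the Gaussian composition theorems of [8], [9] could sharpen the statistical step, at the cost of a longer argument. Finding the best restoration probability for a given horizon and failure allowance, a question raised in [1], would also require constructing policies.
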